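# Global convergence of Rosenbrock's discrete-step method for convex analytic and for generic smooth functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Rosenbrock's method of 1960 accepts every trial step that does not increase the objective function, multiplies the step by $\alpha$ after a success and by $-\beta$ after a failure, and periodically rotates the axes. It has neither a mesh nor a sufficient decrease condition. We analyze the method when step lengths are retained across rotations, the initial level set is compact and $\log\alpha/\log\beta$ is irrational, as it is for Rosenbrock's values $\alpha=3$, $\beta=1/2$. We prove that all the steps tend to zero for every real-analytic function. Under either of two stated rules for passing to new axes, the iterates then converge from every starting point to the minimizer of every pseudoconvex analytic function. Under the same rules they converge to a stationary point of almost every function in a finite-dimensional family of perturbations of any coercive $C^2$ function. In contrast, for a dense set of pairs $(\alpha,\beta)$ the method cycles on a strongly convex polynomial, and with Rosenbrock's values it can fail on a nonconvex $C^\infty$ function.

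**Keywords** Derivative-free optimization · Rosenbrock method · Coordinate rotation · Simple decrease · Global convergence · Real-analytic functions

## 1 Introduction

This paper concerns the minimization of a smooth function $f:R^n\to R$ by comparisons of function values. One of the oldest techniques for this problem is the method of rotating coordinates of Rosenbrock [17]. It keeps $n$ orthonormal directions, each with its own step, and tries them in turn. A step that does not increase $f$ is accepted and tripled. Any other step is rejected, halved and reversed. From time to time the directions are rotated, so that the first one points along the recent progress.

The convergence theory of direct search, surveyed in [8,11], relies on devices that force the steps to become small. Torczon [19] used the fact that the iterates of pattern search lie on rational lattices, and Audet [2] showed that rationality cannot be dropped from that theory. Other approaches prescribe a sequence of grids [5] or require a sufficient decrease [6,13]. The results on analytic functions in [1] also assume a quantified decrease. Methods without such a device are hard to analyze. The Nelder–Mead method can fail on a strictly convex function [14], and even the convergence of a restricted version in two variables needs a long proof [12].

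Rosenbrock's method has none of these devices, and the available results modify the way it takes steps. Bazaraa, Sherali and Shetty [3] prove convergence with exact line searches when the minimizer along every line is unique. Grippo and Rinaldi [9] prove it for continuously differentiable functions with a compact level set, using nonmonotone line searches with sufficient decrease. We are not aware of a convergence theorem for the method with discrete steps, even for a convex quadratic function.

Our objective is to give such theorems. Let $\alpha$ and $-\beta$ be the factors applied after a success and after a failure. Suppose that step lengths are retained across rotations, that the initial level set is compact, and that $\log\alpha/\log\beta$ is *irrational*. For all initial points, directions and steps we prove the following.

1. If $f$ is real-analytic, then all the steps tend to zero.
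2. If $f$ is real-analytic and pseudoconvex, then the iterates converge to the minimizer. If $f$ is real-analytic and $n=2$, then the gradients tend to zero.
3. For almost every member of a finite-dimensional family of perturbations of any coercive $C^2$ function, the iterates converge to a stationary point.

Results 2 and 3 require one of two rules for passing to new axes, stated in Sect. 2.

The arithmetic hypothesis is the opposite of the one used for pattern search, and it cannot be omitted. For a dense set of pairs $(\alpha,\beta)$, hence for pairs arbitrarily close to $(3,1/2)$, we construct a strongly convex polynomial on which the method cycles. We also show that $C^\infty$ smoothness alone is not enough when $(\alpha,\beta)=(3,1/2)$.

The main argument runs as follows. If the steps do not vanish, a limit of the run is an infinite polygonal path with all its vertices on one level surface. Its pattern of successes and failures may be very irregular. However, a recurrence argument and a finiteness property of analytic sets produce a finite pattern that can be repeated forever on the same surface without shrinking a chosen step. By irrationality the pattern must enlarge that step, which is impossible on a bounded surface.

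In Sect. 2 we define the algorithm. In Sect. 3 we give conditions under which vanishing steps imply stationarity. In Sect. 4 we construct the limit paths, and in Sects. 5 and 6 we use them for analytic and for generic functions. Section 7 contains the counterexamples, and Sect. 8 lists what remains open.

## 2 Rosenbrock method with discrete steps

The algorithm consists of *trials*, indexed by $k$, which are grouped into *stages*. We write $x_k$, $D_k$ and $\Delta_k^j$ for the point, the matrix of directions and the steps just before trial $k$.

> **Rosenbrock method with Discrete Steps (RDS)**
>
> **Data.** $x_0\in R^n$, an orthogonal matrix $D=(d^1,\dots,d^n)$, nonzero steps $\Delta^1,\dots,\Delta^n$, $\alpha>1$, $\beta\in(0,1)$, $k=0$.
>
> **Step 1.** *New stage.* Set $\sigma=0\in R^n$ and $j=1$.
>
> **Step 2.** *Trial.* If $f(x_k+\Delta^jd^j)\le f(x_k)$ (*success*), set $x_{k+1}=x_k+\Delta^jd^j$, add $\Delta^j$ to $\sigma^j$ and multiply $\Delta^j$ by $\alpha$. Otherwise (*failure*), set $x_{k+1}=x_k$ and multiply $\Delta^j$ by $-\beta$. Set $k=k+1$.
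>
> **Step 3.** If the stage test is not satisfied, advance $j$ cyclically and go to Step 2.
>
> **Step 4.** *Rotation.* Replace $D$ by the matrix $\bar D$ defined below. Keep the lengths $|\Delta^j|$, choose the signs of the steps and go to Step 1.

We always suppose that a stage tries every direction at least once. Accounts of the method differ in the stage test, and the signs at Step 4 must also be specified. Where this matters we use either of the following rules.

- **Rule A.** A stage ends when each direction has had, in that stage, a success and afterwards a failure. The signs at Step 4 are arbitrary; in particular they may be left unchanged.
- **Rule B.** A stage ends when each direction has had, in that stage, a success and a failure, in either order. All steps are made positive at Step 4.

The test of Rule A is the one described in [4,18], and that of Rule B is the one in [17]. As in [17], a tie is a success. The proofs in Sects. 3–6 remain valid if ties are counted as failures.

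**Assumption 1** The number $\log\alpha/\log\beta$ is irrational. Equivalently, $\alpha^a\beta^b\ne1$ for all integers $a,b\ge0$ with $a+b\ge1$.

This holds for $\alpha=3$ and $\beta=1/2$, because no positive power of 3 is a power of 2.

To define the rotation, put $a^j=d^j$ if $\sigma^j=0$ and $a^j=\sum_{h\ge j}\sigma^hd^h$ otherwise. Then $\bar D=(\bar d^1,\dots,\bar d^n)$ is obtained from $a^1,\dots,a^n$ by Gram–Schmidt orthonormalization [3,9]. We need an explicit form, which is essentially due to Palmer [15]. Let $j_1<\dots<j_m$ be the indices with $\sigma^j\neq0$, and set

$$
r_l=\|a^{j_l}\|,\qquad \hat a^l=a^{j_l}/r_l,\qquad \hat d^l=\operatorname{sign}(\sigma^{j_l})\,d^{j_l}.
$$

For $l<m$ set $c_l=|\sigma^{j_l}|/r_l$ and $s_l=r_{l+1}/r_l$, so that $c_l^2+s_l^2=1$.

**Lemma 2** *If $\sigma^j=0$ then $\bar d^j=d^j$. If $m\ge1$ then, for $1\le l<m$,*

$$
\hat a^m=\hat d^m,\qquad \hat a^l=c_l\hat d^l+s_l\hat a^{l+1},\tag{1}
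$$

$$
\bar d^{j_1}=\hat a^1,\qquad \bar d^{j_{l+1}}=c_l\hat a^{l+1}-s_l\hat d^l,\tag{2}
$$

$$
\hat a^{l+1}=s_l\hat a^l+c_l\bar d^{j_{l+1}}.\tag{3}
$$

*Proof* A vector $a^j$ with $\sigma^j=0$ is orthogonal to all the other $a^h$. Hence it is unchanged and does not affect them. Formula (1) follows from $a^{j_l}=\sigma^{j_l}d^{j_l}+a^{j_{l+1}}$. The span of $\hat a^1,\dots,\hat a^l$ has the orthonormal basis $\hat d^1,\dots,\hat d^{l-1},\hat a^l$. The component of $\hat a^{l+1}$ orthogonal to this span is

$$
\hat a^{l+1}-s_l\hat a^l=c_l\,(c_l\hat a^{l+1}-s_l\hat d^l),
$$

which gives (2) and (3). □

Throughout Sects. 3–6 the level set $\mathcal L_0=\{x:f(x)\le f(x_0)\}$ is compact. We set

$$
f^*=\lim_{k\to\infty}f(x_k),\qquad \Sigma=\{x:f(x)=f^*\}.
$$

The set $\Sigma$ is compact and contains all limit points of $\{x_k\}$. A successful step joins two points of $\mathcal L_0$, and therefore

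$$
|\Delta_k^j|\le\max\{|\Delta_0^j|,\ \alpha\operatorname{diam}\mathcal L_0\}\quad\text{for all }j,k.\tag{4}
$$

## 3 Global convergence conditions

In this section we suppose that

$$
\lim_{k\to\infty}\Delta_k^j=0,\qquad j=1,\dots,n,\tag{5}
$$

and we study the limit points. The usual argument based on an unsuccessful poll is not available, since the method need not test a positive spanning set at any one point. We use instead a condition which says that no affine subspace is tangent to a level surface along a continuum of nonstationary points.

**Assumption 3** There is no pair consisting of an affine subspace $V$ and a compact connected set $K\subseteq V\cap\mathcal L_0$ with more than one point, such that $f$ is constant on $K$ and $\nabla f$ is nonzero and orthogonal to $V$ at every point of $K$.

First we show that only a few rotations can take place near a nonstationary point.

**Lemma 4** *Let $f$ be continuously differentiable, let Rule A or Rule B be used, and suppose that (5) holds. If $\nabla f(\bar x)\ne0$, there are $r>0$ and $\bar k$ such that, after trial $\bar k$, the algorithm never performs $n+1$ consecutive complete stages with all their iterates in the closed ball $B(\bar x,r)$.*

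*Proof* Suppose the contrary and let $g=\nabla f(\bar x)$. For each $\nu\ge1$ there are then $n+1$ consecutive complete stages that begin after trial $\nu$ and have all their iterates in $B(\bar x,1/\nu)$. Pass to a subsequence such that, for each of the $n+1$ stages, the support and signs of the final $\sigma$ are constant, and the directions and the coefficients $c_l,s_l$ converge. We use the same symbols for the limits, which still satisfy (1)–(3).

Consider one of the stages and a limit direction $d^j$ with $g^Td^j\ne0$. At least one such direction exists. By (5) and the mean value theorem, for large $\nu$ a trial with index $j$ in this stage succeeds if and only if $\Delta^jg^Td^j<0$. A success preserves the sign of $\Delta^j$, so it is never followed by a failure with index $j$ in the same stage. Under Rule A this is already a contradiction.

Under Rule B, the first trial with index $j$ must therefore fail. Its step is positive, so $g^Td^j>0$, and all the successful steps with index $j$ are negative. Thus, in each of the $n+1$ stages,

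$$
g^Td^j\ge0\ \text{ for all }j,\qquad \sigma^j<0\ \text{ whenever } g^Td^j>0.\tag{6}
$$

Consider one of the first $n$ stages, and let $J$ be the largest index with $g^Td^J>0$. By (6), $J=j_l$ for some $l$, and $\hat d^l=-d^J$. By (2) and (3), $\hat a^l$ is a nonnegative combination of the limit directions of the next stage. Applying (6) to that stage gives $g^T\hat a^l\ge0$. Since $\hat a^m=\hat d^m$, this excludes $l=m$.

The vector $\hat a^{l+1}$ is a combination of directions with index larger than $J$, so $g^T\hat a^{l+1}=0$. Now (1) gives

$$
0\le g^T\hat a^l=-c_l\,g^Td^J.
$$

Hence $c_l=0$, $s_l=1$ and, by (2), $\bar d^{j_{l+1}}=d^J$. So the index $J$ of the next stage is at least $j_{l+1}>j_l$. We obtain $n+1$ strictly increasing indices in $\{1,\dots,n\}$, which is impossible. □

**Proposition 5** *Let $f$ be continuously differentiable, let $\mathcal L_0$ be compact, let Rule A or Rule B be used, and suppose that (5) holds.*

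(i) *If $\{x_k\}$ converges, its limit is a stationary point.*

(ii) *If Assumption 3 holds, then $\nabla f(x_k)\to0$.*

*Proof* (i) Suppose that $x_k\to\bar x$ and $\nabla f(\bar x)\ne0$. By Lemma 4 some stage never ends. Let $d^j$ be a direction of that stage with $\nabla f(\bar x)^Td^j\ne0$. As in the preceding proof, a late trial with index $j$ succeeds exactly when $\Delta^j\nabla f(\bar x)^Td^j<0$. So eventually all these trials succeed and $|\Delta_k^j|\to\infty$, contrary to (5).

(ii) By compactness it is enough to exclude a limit point $\bar x$ with $\nabla f(\bar x)\neq0$. By (i), the sequence does not converge to $\bar x$. Hence we can choose $r$ as in Lemma 4 and so small that $\nabla f\ne0$ on $B=B(\bar x,r)$ and the iterates leave $B$ infinitely often.

By (5), there are arbitrarily late blocks of consecutive iterates in $B$ whose endpoints are at least $r/2$ apart. The trials of such a block belong to at most $n+2$ stages. So there are arbitrarily late blocks $C_\nu\subset B$, each produced within a single stage, whose endpoints are at least $\delta=r/(2n+4)$ apart. Along a subsequence, the directions of these stages converge to $d^1,\dots,d^n$, and the sets $C_\nu$ converge in the Hausdorff metric to a compact set $C\subseteq B\cap\Sigma$.

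Let $I(x)=\{j:\nabla f(x)^Td^j\ne0\}$, and choose $y\in C$ for which $I=I(y)$ has the largest cardinality. Choose $\eta>0$ and a closed ball $B'$ about $y$, of radius less than $\delta/2$, such that $|\nabla f(x)^Td^j|\ge2\eta$ for $x\in B'$ and $j\in I$. By maximality,

$$
I(x)=I\quad\text{for all }x\in C\cap B'.\tag{7}
$$

Each $C_\nu$ has an endpoint outside $B'$, and we can pick an iterate of $C_\nu$ that tends to $y$ as $\nu\to\infty$. Let $K_\nu$ be the longest sub-block of $C_\nu$ that contains this iterate and stays in $B'$. A subsequence of $K_\nu$ converges to a compact set $K\subseteq C\cap B'$. By (5), $K$ is connected and contains both $y$ and a boundary point of $B'$.

For large $\nu$, every successful step of $K_\nu$ with index $j\in I$ decreases $f$ by at least $\eta|\Delta^j|$. The total decrease along $K_\nu$ tends to zero, and hence so does the total length of these steps. It follows that

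$$
K\subseteq V=y+\operatorname{span}\{d^j:j\notin I\}.
$$

On $K$ we have $f=f^*$ and $\nabla f\ne0$, and $\nabla f$ is orthogonal to $V$ by (7). This contradicts Assumption 3. □

## 4 Limit paths

It remains to establish (5). In this section we describe the limit of a run for which (5) fails. Some care is needed, because some steps may vanish while others do not, and the rotation is not continuous in $\sigma$.

The *letter* of a trial records its index $j$, the sign of its step, its outcome, whether it opens a stage and whether it closes a stage. There are finitely many letters. A *word* is the string of letters of finitely many consecutive trials in some run, for some objective function. A word is *regular* if its first letter opens a stage, or if none of its letters closes a stage. Prefixes of regular words are regular. We count the empty word and $w$ itself among the prefixes of $w$.

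A *ranking* is a map $\rho:\{1,\dots,n\}\to\{0,\dots,n-1\}$. Rank 0 will indicate a step of order one, and a higher rank an infinitely smaller step. Let

$$
\mathcal M=R^n\times R^{n\times n}\times(0,\infty)^n .
$$

Given a ranking and a regular word $w$, we define $T_w:\mathcal M\to\mathcal M$. Start from $z=(x,D,t)$ and $\sigma=0$, and read the letters of $w$ in order.

- For a success with index $j$ and sign $\varepsilon$, add $\varepsilon t^j$ to $\sigma^j$. If $\rho(j)=0$, also add $\varepsilon t^jd^j$ to $x$. Then multiply $t^j$ by $\alpha$.
- For a failure with index $j$, multiply $t^j$ by $\beta$.
- If the letter closes a stage, rotate $D$ as in Lemma 2, using (1) and (2) with the coefficients (8) below. Then reset $\sigma$ to zero.

To define the coefficients, let $j_1<\dots<j_m$ be the support of $\sigma$ and put $\rho_l=\min_{h\ge l}\rho(j_h)$. Let $\tilde r_l>0$ be the Euclidean norm of the entries $\sigma^{j_h}$ with $h\ge l$ and $\rho(j_h)=\rho_l$. Set

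$$
c_l=\begin{cases}|\sigma^{j_l}|/\tilde r_l&\text{if }\rho(j_l)=\rho_l,\\0&\text{otherwise,}\end{cases}
\qquad
s_l=\begin{cases}\tilde r_{l+1}/\tilde r_l&\text{if }\rho_{l+1}=\rho_l,\\0&\text{otherwise.}\end{cases}\tag{8}
$$

The final triple is $T_w(z)$, and its first component is denoted by $X_w(z)$. These maps do not depend on $f$.

At each rotation, $\sigma^j$ is the initial value of $t^j$ times a constant determined by $w$. Thus the support and signs of $\sigma$ do not depend on $z$, and $T_w$ *is real-analytic and semialgebraic on $\mathcal M$*. Since $c_l^2+s_l^2=1$, formulas (1) and (2) are a succession of orthogonal changes of basis in planes. Hence $T_w$ preserves the orthogonality of $D$.

For a fixed index $i$, define

$$
\varphi(w)=a\log\alpha+b\log\beta,\tag{9}
$$

where $a$ and $b$ count the successes and failures with index $i$ in $w$. Every word of length at least $2n$ has $a+b\ge1$.

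**Lemma 6** *Let $f$ be continuous, let $\mathcal L_0$ be compact, and suppose that $\Delta_k^i$ does not tend to zero. Then there exist a ranking with $\rho(i)=0$, a sequence of letters $\omega=(\omega_p)_{p\in\mathbb Z}$ whose finite blocks are words, and points $z_p=(y_p,E_p,t_p)\in\mathcal M$ such that:*

(i) *$y_p\in\Sigma$ and $E_p$ is orthogonal;*

(ii) *$z_q=T_w(z_p)$ whenever $w=\omega_p\cdots\omega_{q-1}$ is regular;*

(iii) *$\sup_pt_p^i<\infty$ and $t^i_{p+1}=e^{\varphi(\omega_p)}t_p^i$;*

(iv) *$\|y_{p+1}-y_p\|=t_p^i$ whenever $\omega_p$ is a success with index $i$.*

*Proof* Choose $k_\nu\to\infty$ such that $|\Delta^i_{k_\nu}|$ is bounded away from zero and all ratios $|\Delta^j_{k_\nu}/\Delta^h_{k_\nu}|$ converge in $[0,\infty]$. Put two indices in the same class when this limit is finite and positive. Number the classes $0,1,\dots$ by decreasing size of their steps, and let $\rho(j)$ be the class of $j$. By (4), $\rho(i)=0$.

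Set $\lambda_\nu^0=1$. For each other class $r$, set $\lambda_\nu^r=|\Delta_{k_\nu}^j|$ for a fixed member $j$ of the class. Then $\lambda_\nu^{r+1}/\lambda_\nu^r\to0$.

For fixed $p$, the numbers $|\Delta^j_{k_\nu+p}|/\lambda_\nu^{\rho(j)}$ stay in a compact subset of $(0,\infty)$. By a diagonal argument we may assume that, for every $p\in\mathbb Z$, the letter of trial $k_\nu+p$ is eventually a fixed letter $\omega_p$, and

$$
x_{k_\nu+p}\to y_p,\qquad D_{k_\nu+p}\to E_p,\qquad |\Delta^j_{k_\nu+p}|/\lambda_\nu^{\rho(j)}\to t_p^j>0 .
$$

Properties (i), (iii) and (iv) follow at once, using (4).

For (ii), follow the trials of $w$ in the actual run. A successful step of positive rank tends to zero, and one of rank 0 tends to the displacement prescribed by $T_w$. If $w$ contains a rotation, it contains the whole stage preceding that rotation, by regularity. So the actual $\sigma$ has the same support and signs as in the definition of $T_w$, and $\sigma^j/\lambda_\nu^{\rho(j)}$ converges to the value used there. Hence $r_l/\lambda_\nu^{\rho_l}\to\tilde r_l$, and the coefficients of Lemma 2 converge to (8). Induction on the letters of $w$ gives (ii). □

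## 5 Convergence for real-analytic functions

We need two auxiliary results. The first finds repetitions in $\omega$ along which the chosen step does not shrink.

**Lemma 7** *Let $\omega$ be a two-sided sequence over a finite alphabet. Let $\varphi$ be a real function on the letters, extended additively to strings, such that $\varphi(\omega_{-N}\cdots\omega_{-1})$ is bounded below for $N\ge1$. Then there is a nonempty set $\mathcal W$ of nonempty finite blocks of $\omega$ such that:*

(i) *every nonempty block of a member of $\mathcal W$ belongs to $\mathcal W$;*

(ii) *for every $u\in\mathcal W$ and every $L$, there is a string $w$ of length at least $L$ such that $u$ is a prefix of $w$, $wu\in\mathcal W$ and $\varphi(w)\ge0$.*

*Proof* Let $S$ be the shift on the compact space of two-sided sequences $\xi$. Take a weak limit point of the uniform measures on $S^{-N}\omega,\dots,S^{-1}\omega$. It is an invariant probability measure $\mu$, carried by the orbit closure of $\omega$, with $\int\varphi(\xi_0)\,d\mu\ge0$. By the ergodic decomposition, some ergodic measure has the same properties, so we may take $\mu$ ergodic.

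Let $[u]$ be the set of sequences in which $u$ occurs at position 0, and let $\mathcal W$ consist of the nonempty strings with $\mu([u])>0$. These strings occur in $\omega$, and (i) follows from invariance.

Fix $u\in\mathcal W$ and an integer $L$, which we may take to be at least the length of $u$. Let $R_L(\xi)\ge L$ be the time of the $L$-th return of $\xi\in[u]$ to $[u]$, which is finite almost everywhere. We use two standard facts (see, e.g., [16]). The first return map preserves the restriction of $\mu$ to $[u]$. Moreover, for integrable $F$, Kac's formula holds:

$$
\int_{[u]}\sum_{j=0}^{R_1(\xi)-1}F(S^j\xi)\,d\mu=\int F\,d\mu .
$$

Together they give

$$
\int_{[u]}\varphi(\xi_0\cdots\xi_{R_L(\xi)-1})\,d\mu=L\int\varphi(\xi_0)\,d\mu\ge0 .
$$

So the integrand on the left is nonnegative on a set of positive measure. There are countably many strings, and hence $\xi_0\cdots\xi_{R_L(\xi)-1}$ equals one fixed string $w$ with $\varphi(w)\ge0$ on a subset of $[u]$ of positive measure. This subset lies in $[wu]$, which proves (ii). □

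The second result is a known descending chain property, and we include its short proof. We use the following facts on *globally subanalytic* sets [7]. This class contains the semialgebraic sets and the compact zero sets of real-analytic functions on $R^n$. It is closed under finite intersections and under inverse images by semialgebraic maps. Every member is a finite union of connected real-analytic submanifolds that belong to the class.

**Lemma 8** *Let $Y_1\supseteq Y_2\supseteq\cdots$ be globally subanalytic sets, each of which is the zero set of a real-analytic function on $\mathcal M$. Then the sequence is eventually constant.*

*Proof* We show by induction on the dimension that $Y_j\cap C$ is eventually constant for every connected, globally subanalytic, analytic submanifold $C\subseteq\mathcal M$. The case $C=\mathcal M$ is the assertion.

The claim is clear if $C$ is a point or if $C\subseteq Y_j$ for all $j$. Otherwise some $Y_j\cap C$ is a proper subset of $C$, and by the identity theorem it has empty interior in $C$. It is therefore a finite union of submanifolds of the same kind and of smaller dimension. The induction hypothesis applies to each of them. □

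We can now prove the central result. It holds for any stage test and any choice of signs.

**Proposition 9** *Let $f:R^n\to R$ be real-analytic, let $\mathcal L_0$ be compact and let Assumption 1 hold. Then Algorithm RDS satisfies $\Delta_k^j\to0$ for $j=1,\dots,n$.*

*Proof* Suppose that $\Delta_k^i$ does not tend to zero, and apply Lemma 6. By part (iii) of that lemma,

$$
\varphi(\omega_{-N}\cdots\omega_{-1})=\log t_0^i-\log t^i_{-N}
$$

is bounded below. Let $\mathcal W$ be given by Lemma 7.

If some letter in $\mathcal W$ opens a stage, let $\mathcal W'$ consist of the words in $\mathcal W$ whose first letter opens a stage. Otherwise let $\mathcal W'=\mathcal W$. In the latter case no letter in $\mathcal W$ closes a stage, because by Lemma 7 it would be followed, in some member of $\mathcal W$, by a letter that opens one. In both cases $\mathcal W'$ is a nonempty set of regular words.

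For $u\in\mathcal W'$ define

$$
Y(u)=\{z\in\mathcal M:\ X_v(z)\in\Sigma\ \text{ for every prefix } v \text{ of } u\}.
$$

This is the zero set of the analytic function $\sum_v(f(X_v(z))-f^*)^2$. It is globally subanalytic, since $\Sigma$ is compact and the maps $X_v$ are semialgebraic. By Lemma 8 we can choose $u\in\mathcal W'$ such that $Y(u)$ is minimal under inclusion among these sets.

Take $w$ from Lemma 7(ii) with $L=2n$. Both $w$ and $wu$ belong to $\mathcal W'$, and $Y(wu)\subseteq Y(w)\subseteq Y(u)$. By minimality,

$$
Y(wu)=Y(w)=Y(u).\tag{10}
$$

Either $w$ consists of complete stages, or $wu$ contains no rotation. In both cases $T_{wv}=T_v\circ T_w$ for every prefix $v$ of $u$, and so $T_w(Y(wu))\subseteq Y(u)$. With (10) this gives

$$
T_w(Y(w))\subseteq Y(w).\tag{11}
$$

The word $w$ occurs in $\omega$ at some position $p$, and $z_p\in Y(w)$ by Lemma 6. By (11), the points $\zeta_j=T_w^j(z_p)$ lie in $Y(w)$ for all $j\ge0$. Their matrices are orthogonal.

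The word $w$ contains a trial with index $i$, so $\varphi(w)\neq0$ by Assumption 1. Therefore $\varphi(w)>0$, and $w$ contains a success with index $i$. Let $v$ and $v'$ be the prefixes of $w$ that end just before and just after this success. Since $\rho(i)=0$,

$$
\|X_{v'}(\zeta_j)-X_v(\zeta_j)\|=t_p^i\,e^{\varphi(v)+j\varphi(w)}\to\infty .
$$

Both points belong to the compact set $\Sigma$, which is a contradiction. □

Recall that $f$ is *pseudoconvex* if $\nabla f(x)^T(y-x)\ge0$ implies $f(y)\ge f(x)$. Differentiable convex functions are pseudoconvex, and pseudoconvex functions are quasiconvex [3].

**Proposition 10** *Let $f:R^n\to R$ be real-analytic, let $\mathcal L_0$ be compact, let Assumption 1 hold, and let Algorithm RDS use Rule A or Rule B.*

(i) *If $\{x_k\}$ converges, its limit is stationary. If Assumption 3 holds, then $\nabla f(x_k)\to0$.*

(ii) *If $f$ is pseudoconvex, it has a unique minimizer and $\{x_k\}$ converges to it.*

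(iii) *If $n=2$, then $\nabla f(x_k)\to0$.*

*Proof* Part (i) follows from Propositions 5 and 9. For the other parts, note that $f$ is not constant on any nontrivial segment in $\mathcal L_0$. Otherwise, by analyticity, $\mathcal L_0$ would contain a whole line.

(ii) Suppose that $x\ne y$ are points of $\mathcal L_0$ with $f(x)=f(y)$ and $\nabla f(x)^T(y-x)=0$. On the segment joining them, $f\ge f(x)$ by pseudoconvexity and $f\le f(x)$ by quasiconvexity. This is impossible. Hence Assumption 3 holds and the minimizer is unique. By (i), every limit point is stationary, and so it is the minimizer.

(iii) If Assumption 3 failed, $V$ would be a line and $K$ a nontrivial segment on which $f$ is constant. So (i) applies. □

In particular, with $\alpha=3$, $\beta=1/2$ and either rule, the method converges from all initial data on every positive definite quadratic. The same holds for Rosenbrock's function $100(x_2-x_1^2)^2+(1-x_1)^2$, which has compact level sets and a single stationary point.

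## 6 Convergence for generic smooth functions

Both analyticity and Assumption 3 can be replaced by genericity, in the sense of prevalence [10]. Let $N=n^2+2n+2$, and let $\mathcal P$ be the space of polynomials on $R^n$ of degree at most $2N-1$. For $\pi\in\mathcal P$ set

$$
f_\pi(x)=f(x)+e^{-\|x\|^2}\pi(x).
$$

**Proposition 11** *Let $f:R^n\to R$ be twice continuously differentiable and coercive, and let Assumption 1 hold. There is a set $\mathcal N\subset\mathcal P$ of Lebesgue measure zero with the following property. For every $\pi\notin\mathcal N$ and all initial points, directions and steps, Algorithm RDS with Rule A or Rule B, applied to $f_\pi$, converges to a stationary point of $f_\pi$.*

*Proof* We use a standard dimension count. Let $U\subseteq R^m$ be open and let $F:U\times\mathcal P\to R^s$ be of class $C^1$, with $s>m$. Suppose that $F(z,\cdot)$ is affine and onto for every $z$. Then $F^{-1}(0)$ is a $C^1$ manifold of dimension less than $\dim\mathcal P$, and its projection on $\mathcal P$ has measure zero.

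Surjectivity will follow from the fact that the values and gradients of $f_\pi$ at $N$ distinct points $y^1,\dots,y^N$ can be prescribed arbitrarily. To see this, use the polynomials $\ell(x)\prod_{h\ne j}\|x-y^h\|^2$ with $\ell$ affine.

We discard two countable families of null sets.

(a) Fix a ranking and regular words $v_1,\dots,v_N$. Let $U\subseteq\mathcal M$ be the open set on which the points $X_{v_j}(z)$ are distinct. The equality of the values $f_\pi(X_{v_j}(z))$ imposes $N-1>\dim\mathcal M$ equations. We discard all $\pi$ for which they have a solution in $U$.

(b) For $1\le r\le n$, consider distinct points $y^j=b+G\xi^j$, $j=1,\dots,N$, where $G\in R^{n\times r}$ has rank $r$. They depend on $n+nr+Nr$ parameters. The conditions

$$
G^T\nabla f_\pi(y^j)=0\quad(j=1,\dots,N),\qquad f_\pi(y^1)=\dots=f_\pi(y^N)
$$

impose $Nr+N-1$ equations, which is a larger number. We discard all $\pi$ for which they have a solution.

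Let $\pi$ be any remaining polynomial. The level sets of $f_\pi$ are compact. Suppose that $\Delta_k^i$ does not tend to zero in some run, and apply Lemma 6. There are infinitely many successes with index $i$ at negative positions, since otherwise $t_p^i\to\infty$ as $p\to-\infty$. By Assumption 1 their lengths $t_p^i$ are pairwise distinct.

Some regular block $w=\omega_p\cdots\omega_{q-1}$ contains more than $N^2$ of these successes. Indeed, if stages open at arbitrarily negative positions, we start $w$ at such a position. Otherwise we take $w$ so far to the left that it contains no rotation. The points $y_p,\dots,y_q$ then determine more than $N^2$ distances, so at least $N$ of them are distinct. They have the form $X_v(z_p)$ for prefixes $v$ of $w$, and they all lie in $\Sigma$. This contradicts (a), and hence (5) holds.

By (b), the restriction of $f_\pi$ to any affine subspace has fewer than $N$ critical points on each level. So Assumption 3 holds, and all limit points are stationary by Proposition 5. By (b) with $r=n$, there are finitely many of them. The set of limit points of a bounded sequence with vanishing increments is connected, and therefore it is a single point. □

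## 7 Counterexamples

We first show that Assumption 1 cannot be omitted from Propositions 9 and 10. The pairs considered in the next proposition are dense in $(1,\infty)\times(0,1)$.

**Proposition 12** *Suppose that $\alpha^p\beta^q=1$ for positive integers $p,q$ with $q$ odd. There are a strongly convex polynomial in $n=4(p+q)+2$ variables and initial data such that Algorithm RDS, with Rule A or Rule B, cycles forever through nonstationary points.*

*Proof* We construct a periodic path, show that it is in convex position, and fit a polynomial to it.

Let $P=2(p+q)$, $\gamma_0=0$ and $h_0=1$. Call an integer $l$ *active* if its residue modulo $p+q$ lies in $\{0,\dots,p-1\}$. Set

$$
(\gamma_{l+1},h_{l+1})=\begin{cases}(\gamma_l+h_l,\ \alpha h_l)&\text{if } l\text{ is active},\\(\gamma_l,\ -\beta h_l)&\text{otherwise.}\end{cases}
$$

Since $q$ is odd, $h_{l+p+q}=-h_l$. Both sequences thus have period $P$, and we extend them to all integers. Moreover $\gamma_l\ge0$, with equality exactly when $l$ is congruent modulo $P$ to one of $-q,\dots,0$.

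Let $m=2P+1$ and index the components of $R^m$ by residues modulo $m$. Let $y_k\in R^m$ be the point whose component $l$ is $\gamma_l$, for $k\le l<k+m$. Passing from $y_k$ to $y_{k+1}$ affects only component $k$, which goes from $\gamma_k$ to $\gamma_{k+m}=\gamma_{k+1}$. Similarly $h_{k+m}=h_{k+1}$. So $\{y_k\}$ is the path produced by cyclic coordinate trials with initial steps $h_0,\dots,h_{m-1}$, when trial $k$ succeeds exactly for active $k$. It has period $mP$. Let $\Pi$ be its convex hull.

Fix $k$, and choose integers $a,b$ with

$$
k-P\le a<k<b\le k+P,\qquad a\equiv-q-1,\quad b\equiv0\pmod P .
$$

Modulo $mP$, component $a$ of $y_j$ vanishes exactly for $a<j\le a+(q+1)m$, and component $b$ vanishes exactly for $b-(q+1)m<j\le b$. Since $2(q+1)\le P$, both vanish exactly for $a<j\le b$.

All components are nonnegative on $\Pi$, so these two equations define the face $\Pi'=\operatorname{conv}\{y_{a+1},\dots,y_b\}$. As $b-a<m$, the successive differences of these points lie along distinct axes. Hence $\Pi'$ is a simplex having $y_k$ as a vertex, and $y_k$ is a vertex of $\Pi$.

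If $k$ is not active, component $k$ is constant on $\Pi'$. The trial point $y_k+h_ke_k$, where $e_k$ is the unit vector of component $k$, then satisfies the two equations but is not in $\Pi'$. So it is not in $\Pi$. Let $Z$ be the finite set of all these trial points.

For each vertex $y$ of $\Pi$, choose an affine function $\ell_y$ with $\ell_y(y)=1$ and $0\le\ell_y<1$ at the other vertices. For each $z\in Z$, choose an affine function $\ell_z$ with $\ell_z(z)>1$ and $0\le\ell_z<1$ on $\Pi$. For a positive integer $s$ put

$$
F(x)=\frac{\|x\|^2}{s}+\sum_y\theta_y\,\ell_y(x)^{2s}+\sum_{z\in Z}\ell_z(x)^{2s}.
$$

The conditions $F(y)=1$ at the vertices form a linear system for the weights $\theta_y$. As $s\to\infty$, its matrix tends to the identity and its right-hand side tends to the vector of ones. For large $s$ the weights are therefore positive. Then $F$ is strongly convex and $F>1$ on $Z$.

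Finally let $f(x,\tau)=F(x)+\tau^2$, with $\tau\in R$. Start from $(y_0,0)$ with the coordinate directions and the steps $h_0,\dots,h_{m-1},1$. Every trial in $\tau$ fails, so the first stage never ends, and the other trials reproduce $\{y_k\}$. The cycle contains distinct points and $f$ is constant on it, so it does not contain the unique stationary point. □

**Remark 13** The cycle above uses ties, but failure can also occur without any tie. Take $\alpha=2$, $\beta=1/2$ and the strongly convex function

$$
f(\xi)=\|\xi\|^2+\|\xi\|^4+\tfrac18\,\xi_1\xi_2\xi_3,\qquad \xi\in R^4 .
$$

Start from $(-1,1,-1,0)$ with the coordinate directions and the steps $(2,-5/4,5,1)$. Write S for success and F for failure. In every four passes through the directions, the four indices have the outcomes SFSF, SFFF, FFSF and FFFF, and no stage ends. After these passes, $\xi_1$ and its step are restored, while $\xi_2,\xi_3$ and their steps are multiplied by $-1/4$.

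To check this, note that a trial in $\xi_2$ or $\xi_3$ replaces a value $t$ by $t'\in\{-t/4,\,11t,\,-4t,\,7t/2\}$. It changes $f$ by $(t'-t)(A(t'+t)+B)$ with $A\ge1$ and $|B|\le|t|/2$, and this has the sign of $t'^2-t^2$. The trials $\xi_1=\pm5$ fail. Each reversal of $\xi_1$ strictly decreases $f$, because $\xi_1\xi_2\xi_3>0$ when it is tried. The limit points $(\pm1,0,0,0)$ are not stationary.

Next we show that the theorem of [9] for all continuously differentiable functions has no analogue for Algorithm RDS.

**Proposition 14** *Let $\alpha=3$ and $\beta=1/2$. There are a coercive function $f\in C^\infty(R^{14})$ and initial data such that Algorithm RDS, with Rule A or Rule B, satisfies $\inf_k\|\nabla f(x_k)\|>0$.*

*Proof* Let $\gamma_0=0$ and $h_0=1$. Set $(\gamma_{l+1},h_{l+1})=(\gamma_l+h_l,3h_l)$ if $|\gamma_l+h_l|\le1$ (success), and $(\gamma_{l+1},h_{l+1})=(\gamma_l,-h_l/2)$ otherwise. Then $|h_l|\le6$ for all $l$.

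A failure with $|h_l|\le1$ has $\gamma_lh_l>0$, so it is followed by a success. Hence any five consecutive trials contain a success. For the same reason, a success that follows two failures has length greater than $1/4$. Every other success, except the first, is longer than the preceding success. Therefore

$$
\max_{0\le j\le4}|\gamma_{l+j+1}-\gamma_{l+j}|\ge1/4\quad\text{for all } l\ge0.\tag{12}
$$

Let $\psi(t)=0$ for $|t|\le1$ and $\psi(t)=t^6\exp(-1/(t^2-1))$ otherwise. With the variables in the order $u_0,\dots,u_5,y,v_0,\dots,v_5,z$, define

$$
f=\sum_{j=0}^5\big(\psi(u_j)+\psi(v_j)\big)+y^2+z^2+y\,Q_1+z\,Q_2,
$$

$$
Q_1=\sum_{j=0}^4(u_j-v_{j+1})^2,\qquad Q_2=\sum_{j=0}^5(u_j-v_j)^2 .
$$

This function is of class $C^\infty$. It is coercive because $\psi$ has sixth-order growth and $Q_1^2+Q_2^2$ has degree four.

Start with the coordinate directions from $u_j=v_j=\gamma_j$, $y=z=0$. Give $u_j$ and $v_j$ the step $h_j$, and give $y$ and $z$ the step 1. By induction, in pass $l=0,1,\dots$ both $u_j$ and $v_j$ go from $\gamma_{l+j}$ to $\gamma_{l+j+1}$. When $y$ is tried we have $Q_1=0$, and when $z$ is tried we have $Q_2=0$. These two trials always fail, and the first stage never ends.

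At every iterate, at least one of the vectors $u,v$ consists of six consecutive terms of $\{\gamma_l\}$. Both $(u_{j+1}-u_j)^2$ and $(v_{j+1}-v_j)^2$ are at most $2(Q_1+Q_2)$. By (12), at every iterate

$$
\frac{\partial f}{\partial y}+\frac{\partial f}{\partial z}=Q_1+Q_2\ge\frac1{32}.\qquad\square
$$

## 8 Concluding remarks and future work

With Rosenbrock's constants and Rule A or Rule B, the discrete-step method needs no globalization device on pseudoconvex analytic functions with a compact level set, or on generic coercive $C^2$ functions. The role of sufficient decrease is played by the fact that a step never returns to a previous length. By Proposition 12, the result for convex functions in arbitrary dimension is destroyed by arbitrarily small changes of the constants.

The following questions are not settled here:

- whether the method converges on every smooth strictly convex function with compact level sets;
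- whether Assumption 3 can be removed for nonconvex analytic functions when $n\ge3$;
- whether stationarity holds when the test of Rule B is combined with unchanged signs, a case in which Proposition 9 applies but the proof of Lemma 4 does not;
- what happens for variants that reset the step lengths at every rotation;
- what rate of convergence can be guaranteed, since our compactness arguments give none.
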